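# A SHORT PROOF THAT UNBOUNDED LOSSES HAVE ANGULAR BREAKDOWN POINT $1/n$

Claude

*Autonomous unpublished manuscript*

Zhao, Yu and Liu (2018) showed that one outlier causes angular breakdown of a linear large margin classifier with an unbounded loss. We give a proof of a few lines that covers monotone losses and the square loss together. The outlier is used to prescribe the difference of the class means, and the fit is then compared with the zero classifier. As in the original proof, breakdown is reached as the outlier tends to infinity. For convex losses, Jensen's inequality removes the limit, whatever the penalty. An example shows that the limit cannot be removed under the original assumptions alone.

*MSC2020 subject classifications.* Primary 62H30; secondary 62G35.

*Key words and phrases.* Angular breakdown point, class means, large margin classification, unbounded loss.

## 1. Introduction.

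A linear classifier can be ruined while its coefficients stay bounded. For logistic regression, Croux, Flandre and Haesbroeck (2002) proved that severe outliers drive the slope to zero rather than to infinity. Thus the classical breakdown point [Donoho and Huber (1983)] can miss the damage. Zhao, Yu and Liu (2018), hereafter ZYL, proposed instead to count the outliers needed to make the inner product of the fitted slope and a reference slope nonpositive. Their Theorem 1 states that one outlier suffices for every unbounded decreasing loss and for the square loss.

The proof in ZYL has two parts. For decreasing losses, it relies on the analysis in their Section 3.1, which replaces a remote outlier by a half-space constraint. That replacement is argued for a fixed slope and a bounded intercept, although the minimizer moves with the outlier. For the square loss, a separate argument restricts the parameters to a bounded set, divides it into several regions and takes two limits. Werner (2021) adapted the constraint argument to ranking problems.

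Related results are available for convex methods. Rifkin, Pontil and Verri (1999) showed that one added point can make the slope of a support vector machine vanish. Hoang (2024) treated linear and logistic regression without an intercept by choosing a point that cancels the gradient. Park, Weimer and Lee (2017) studied attacks on linear classifiers with convex losses. To our recollection, they also combine a displaced class mean with Jensen's inequality, and we claim no novelty for that device. Comparison with the zero classifier is standard as well; ZYL use it to bound the norm of the estimate.

In this paper, we use that comparison to bound the *margins*. When the average margins of the two classes are added, the intercept cancels, and the theorem follows. The argument needs no bound on the parameters, no limiting optimization problem and no separate treatment of the square loss.

Section 2 gives the motivation and definitions. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix, where Section A.1 alone proves the theorem of ZYL.

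## 2. Motivation and definitions.

Let $\mathbb Z_n=\{z_i=(x_i,y_i),\ 1\le i\le n\}$ be a sample in $R^p\times\{-1,1\}$, with $n\ge2$. For $\lambda\ge0$, the estimate $(\hat b,\hat\beta)$ minimizes

$$
L(b,\beta)=\frac1n\sum_{i=1}^n\ell\big(y_i(b+\beta^Tx_i)\big)+\lambda J(\beta). \tag{2.1}
$$

The quantity $y_i(b+\beta^Tx_i)$ is the margin of $z_i$. The assumptions of ZYL are as follows.

**(C1)** Either $\ell$ is continuous and nonincreasing, with limit $0$ at $+\infty$ and limit $\infty$ at $-\infty$, or $\ell(u)=(1-u)^2$.

**(C2)** The penalty $J$ is nonnegative and even, vanishes exactly at $0$, and tends to infinity with $\|\beta\|$.

Like ZYL, we take the existence of the estimate as given. We do not assume uniqueness, and our bounds hold for every minimizer.

### 2.1. *Motivation from class means.*

Write $\bar x_+$ and $\bar x_-$ for the mean inputs of the two classes. When $p=1$, the least squares slope has the sign of $\bar x_+-\bar x_-$, and one observation can give this difference any value.

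*Toy example.* Place 50 positive observations at $1$ and 50 negative observations at $-1$. Moving one negative observation to $149$ gives $\bar x_-=2>\bar x_+$, so the least squares slope becomes negative. We will see that the same construction works for all losses in (C1) and in every dimension.

### 2.2. *The breakdown criterion.*

Let $v$ be a reference slope. For the population criterion, $v=\beta_0$, where $(b_0,\beta_0)$ minimizes $E\ell(Y(b+\beta^TX))$. For the sample criterion, $v=\hat\beta(\mathbb Z_n)$.

**DEFINITION 1.** The angular breakdown point relative to $v$ is

$$
\varepsilon(v,\mathbb Z_n)=\min\Big\{\frac mn:\ m\ge1,\ \inf_{\tilde{\mathbb Z}_n}\hat\beta(\tilde{\mathbb Z}_n)^Tv\le0\Big\},
$$

where $\tilde{\mathbb Z}_n$ ranges over the samples obtained by replacing $m$ observations. Breakdown is *attained* if $\hat\beta(\tilde{\mathbb Z}_n)^Tv\le0$ for one such sample.

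ZYL write the condition as $\hat\beta(\tilde{\mathbb Z}_n)^Tv\le0$ and allow the outliers to tend to infinity. Both parts of their proof use this convention, and the second explicitly concludes breakdown from $\hat\beta^T\beta_0\to0$. The infimum in Definition 1 records the convention. Proposition 2 below shows that their theorem would be false without it.

## 3. Angular breakdown under unbounded losses.

We first state the main theorem, and then examine when the limit is needed.

### 3.1. *Effect of a single outlier.*

Since $\ell(u)\to\infty$ as $u\to-\infty$, we can fix $K\ge0$, depending only on $\ell$ and $n$, such that

$$
\ell(u)>n\ell(0)\qquad\text{for all }u<-K. \tag{3.1}
$$

**THEOREM 1.** *Assume* (C1) *and* (C2). *For any sample, any $v\in R^p$ and any $c>0$, one observation can be replaced so that $\bar x_--\bar x_+=cv$. Every minimizer for the resulting sample has the following properties.*

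(a) *It satisfies $\hat\beta^Tv\le 2K/c$. Consequently, the population and sample angular breakdown points both equal $1/n$.*

(b) *If $\ell$ is convex and $\ell(0)>0$, then $\hat\beta^Tv\le0$, so breakdown is attained.*

Part (a) contains both parts of Theorem 1 of ZYL, with an explicit rate. Its proof uses only that $\ell$ and $J$ are nonnegative, that $J(0)=0$, and (3.1). It applies to any fit whose objective is no larger than that of the zero classifier, so it remains meaningful when (2.1) has no minimizer.

Part (b) goes beyond the limiting statement. It covers the hinge, deviance, exponential and square losses, which are all the unbounded losses named by ZYL. The condition $\ell(0)>0$ only excludes the case in which the zero classifier is optimal for every sample.

### 3.2. *Attainment for nonconvex losses.*

The next two results are not needed for Theorem 1. The first covers, in particular, every strictly decreasing loss in (C1).

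**PROPOSITION 1.** *In Theorem* 1, *suppose that $\ell$ is everywhere positive, $J$ is continuous and $v\ne0$. Then, for all sufficiently large $c$, every minimizer satisfies $\hat\beta^Tv<0$.*

Attainment does require some condition beyond (C1) and (C2).

**PROPOSITION 2.** *There exist a loss satisfying* (C1), *a continuous penalty satisfying* (C2), *a value $\lambda>0$, a distribution and a sample of positive probability with the following properties. The slopes $\beta_0$ and $\hat\beta(\mathbb Z_n)$ are unique and equal. After any replacement of one observation, minimizers exist, and all of them satisfy $\hat\beta^T\beta_0>0$.*

In this example, the infimum in Definition 1 for $m=1$ is zero and is not attained.

## 4. Discussion.

An unbounded loss prevents any fitted margin from being very negative. This ties the fitted slope to the difference of the class means, which one observation controls. The argument does not apply to the bounded losses also studied by ZYL, since (3.1) may then fail.

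The freedom to place the outlier also matters, and it can be lost in kernel learning. Theorem 3 of ZYL asserts that $d$ outliers suffice for a continuous kernel with a $d$-dimensional feature space, provided there are $d$ linearly independent feature vectors of arbitrarily large norm. That assertion needs a further hypothesis, as the linear kernel on $R\times[-1,1]$ shows. Take the hinge loss, let $X$ be uniform on $\{0,1\}\times\{-1,1\}$, and let $P(Y=X_2\mid X)=3/4$. Then $b_0=0$ and $\beta_0=(0,1)^T$. Use five copies each of $((0,1),1)$ and $((0,-1),-1)$, with penalty $0.1\|\beta\|^2$. After any two replacements within the domain, $L(0,\beta_0)\le0.5$. Three oppositely labeled pairs remain, so $L(b,\beta)\ge0.6(1-\beta_2)$. Hence $\hat\beta^T\beta_0\ge1/6$, although $d=2$.

## APPENDIX: PROOFS

### A.1. Proof of Theorem 1.

Replace $z_n$ by an outlier with label $-y_1$, so that both classes are nonempty. In the new sample, let $N$ be the size of the outlier's class and $\bar x$ the mean of the other class. Placing the outlier at

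$$
x^o=N(\bar x+cy_1v)-\sum_{i<n:\ y_i\ne y_1}x_i \tag{A.1}
$$

gives $\bar x_--\bar x_+=cv$. Let $u_1,\dots,u_n$ be the margins of a minimizer, and let $a_+$ and $a_-$ be their averages over the two classes. Then

$$
a_++a_-=(\hat b+\hat\beta^T\bar x_+)-(\hat b+\hat\beta^T\bar x_-)=-c\,\hat\beta^Tv. \tag{A.2}
$$

(a) For every $i$,

$$
\ell(u_i)\le nL(\hat b,\hat\beta)\le nL(0,0)=n\ell(0).
$$

Thus $u_i\ge-K$ by (3.1), and (A.2) gives $\hat\beta^Tv\le2K/c$. Taking $v=\beta_0$ or $v=\hat\beta(\mathbb Z_n)$ and letting $c\to\infty$ shows that both breakdown points equal $1/n$. This proves the theorem of ZYL.

(b) A nonnegative convex function with $\ell(0)>0$ and $\inf_{u>0}\ell(u)=0$ is strictly decreasing on $(-\infty,0]$. Suppose that $\hat\beta^Tv>0$, so that $a_+<-a_-$ by (A.2). Let $t$ be the point of $[a_+,-a_-]$ nearest to $0$. In passing from $(a_+,a_-)$ to $(t,-t)$, each coordinate either stays fixed or increases within $(-\infty,0]$, and at least one increases. With $n_\pm$ denoting the class sizes, Jensen's inequality gives

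$$
nL(\hat b,\hat\beta)\ge n_+\ell(a_+)+n_-\ell(a_-)>n_+\ell(t)+n_-\ell(-t)=nL(t,0),
$$

which contradicts minimality. □

### A.2. Proof of Proposition 1.

A positive loss in (C1) is nonincreasing. Suppose that a minimizer has $\hat\beta^Tv\ge0$. Since all its margins are at least $-K$, (A.2) gives

$$
0\ge a_++a_-\ge u_n/N-2K.
$$

Hence the outlier has loss $\ell(u_n)\ge\ell(2nK)>0$.

Replace $\hat\beta$ by $\hat\beta-c^{-1/2}v$, and let $c\to\infty$. The following estimates are uniform over such minimizers. By (A.1), the outlier's margin increases by $N\|v\|^2\sqrt c+o(1)$ from a value at least $-K$, so its loss becomes $o(1)$. The other margins change by $O(c^{-1/2})$. Their losses change by $o(1)$, because $\ell$ is uniformly continuous on $[-K-1,\infty)$. If $\lambda>0$, the bound $J(\hat\beta)\le\ell(0)/\lambda$ confines $\hat\beta$ to a fixed bounded set, so the penalty also changes by $o(1)$.

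Therefore $nL$ decreases by at least $\ell(2nK)-o(1)$. This contradicts minimality for large $c$. □

### A.3. Proof of Proposition 2.

Take $n=10$, $p=11$ and $\lambda=1/10$. Let $e_1,\dots,e_{11}$ be the standard basis, and put $v=e_{11}$. Use five labels of each sign and the inputs $x_i=y_i(e_i+v)$, so that the margins are $y_ib+\beta_i+\beta_{11}$. With $\delta=10^{-3}$, define

$$
\begin{aligned}
\ell(u)&=\min\{1,(1-u)_+\}+(-u-30)_+,\\
r(\beta)&=\inf_{b}\min_{j}\sum_{i\ne j}\ell(y_ib+\beta_i+\beta_{11}),\\
q(\beta)&=2-r(\beta)-2(\beta_{11})_+,\\
J(\beta)&=\max\{q(\beta),\,q(-\beta),\,\delta\|\beta\|_1\}.
\end{aligned}
$$

For any $b$, one of the classes has $y_ib\le0$. It follows that

$$
r(\beta)\ge h-1\quad\text{if each class has at least $h$ indices with }\beta_i+\beta_{11}\le0. \tag{A.3}
$$

In particular, $r(0)\ge4$ and $J(0)=0$. The functions $\ell$, $r$ and $J$ are Lipschitz, and (C1) and (C2) hold. For any sample containing both labels, $L$ is continuous and coercive, so minimizers exist. Note that $10L$ is the total loss plus $J$.

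*The population slope.* Let $X=\sigma sw$, where $\sigma$, $s$ and $w$ are independent and uniform on $\{-1,1\}$, $\{1,30\}$ and $\{v,e_1+v,\dots,e_{10}+v\}$, respectively. Let $P(Y=\sigma\mid X)=3/4$. Our sample then has positive probability.

The conditional risk of a score $f$ is at least $1/4$, with equality exactly when $\sigma f\in[1,30]$. The classifier $(0,v)$ achieves equality at every atom, so every population minimizer does too. Averaging over $\sigma$ gives $s\beta_0^Tw\in[1,30]$ for both values of $s$. Hence $\beta_0^Tw=1$ for every $w$, and $\beta_0=v$.

*The sample slope.* We have $q(v)=0$, and $q(-v)<0$ by (A.3). Thus $10L(0,v)=\delta$. At a minimizer $(b,\beta)$, let $S$ be the total loss and put $B=\sum_{i\le10}|\beta_i|$. Each loss is less than $1$, so it equals the hinge loss of the same margin. Summing gives $S\ge10-B-10\beta_{11}$. Therefore

$$
\delta\ge S+\delta(B+|\beta_{11}|)\ge\delta+(1-\delta/10)S+0.9\,\delta B.
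$$

This forces $S=B=0$ and $\beta_{11}=1$, so $\hat\beta(\mathbb Z_n)=v$.

*One replacement.* Replace $z_j$ by an arbitrary $(x,y)$. If $\beta^Tv\le0$, then

$$
10L(b,\beta)\ge r(\beta)+q(\beta)=2.
$$

It suffices to find a classifier with $10L<2$.

Choose $t\in(0,1/4]$ with $t|v^Tx|\le1$. We define ten classifiers $\theta_1,\dots,\theta_{10}$, all with $\beta_{11}=t$:

- For $k\ne j$, the classifier $\theta_k$ has $b=0$, $\beta_j=\beta_k=-30$, and $\beta_i=1$ for the other $i\le10$.
- The classifier $\theta_j$ has $b=20y$, $\beta_j=270$, and $\beta_i=22$ for the other $i\le10$.

Their average is $(2y,tv)$, whose margin at $(x,y)$ is at least $1$. Hence one of them has zero loss at the outlier.

For each of the ten, the total loss on the nine retained observations equals $r(\beta)$. For $\theta_j$, both quantities are zero. For $\theta_k$ with $k\ne j$, the retained loss is $1$, and we check that $r(\beta)\ge1$. An intercept with $|b|\le2$ leaves the margins at both $j$ and $k$ negative. An intercept with $|b|>2$ makes all five margins in one class negative. In either case, a loss of at least $1$ remains after any one observation is omitted.

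For all ten classifiers, (A.3) gives $r(-\beta)\ge2$, so $q(-\beta)\le0$. Also, $q(\beta)\ge1/2>\delta\|\beta\|_1$. Thus $J(\beta)=q(\beta)$, and the classifier with zero loss at the outlier has

$$
10L=r(\beta)+q(\beta)=2-2t<2. \qquad\square
$$
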